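# Gradient Descent on Logistic Regression: Large Step-Sizes Beyond the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

On non-separable logistic regression, the minimizer attracts gradient descent locally for step sizes below $2/\lambda^*$, where $\lambda^*$ is the top Hessian eigenvalue at the minimizer. Meng, Goujaud, Orvieto and De Sa proved that the attraction is global on the population loss when the features are uniform on the sphere. We prove this for every rotationally invariant distribution with finite mean in dimension $d\ge2$, including at the step size $2/\lambda^*$ itself. For isotropic Gaussians and a fixed step below the threshold, the conclusion survives sampling $O(d)$ examples. For Gaussians with arbitrary covariance, convergence is global up to $1/\lambda^*$, and up to $2/\lambda^*$ once the signal strength exceeds a polynomial in the condition number. In contrast, unit-norm datasets in the plane have stable cycles of every period at every fraction of the threshold.

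## 1 Introduction

For a feature vector $X\in\mathbb R^d$ and a label $Y\in\{-1,1\}$, logistic regression minimizes
$$\mathcal L(w)=\mathbb E\ln\big(1+\exp(-Yw^\top X)\big).$$
A finite dataset corresponds to an empirical distribution. We study gradient descent (GD), $w_{t+1}=w_t-\eta\nabla\mathcal L(w_t)$, when $\mathcal L$ has a finite minimizer $w^*$, and we write
$$\eta=\gamma/\lambda^*,\qquad \lambda^*=\lambda_{\max}\big(\nabla^2\mathcal L(w^*)\big).$$
The minimizer is linearly stable for $\gamma<2$ and unstable for $\gamma>2$. The classical global guarantee needs $\eta<2/L$, with $L$ the largest curvature anywhere, and the ratio $L/\lambda^*$ can be arbitrarily large.

Local stability does not imply global convergence. Meng et al. (2024) constructed stable cycles for every $\gamma<2$. Meng et al. (2025) showed that cycles persist for unit-norm examples in a large enough dimension. Their main positive result, Theorem 3 of that paper, is that GD converges globally for all $\gamma\in(0,2)$ when $X$ is uniform on the sphere, whatever the labels. Its proof uses the density of a coordinate of the sphere. They leave open the cases of isotropic Gaussians, annuli, anisotropic Gaussians and finite samples.

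We therefore ask: *which feature distributions make the local stability threshold a global one?*

Our first answer is that rotational invariance is enough. For $d\ge2$ and any distribution of $\|X\|$ with finite mean, GD converges globally if and only if $\gamma\le2$ (Theorem 1). A finite-sample version follows (Theorem 2).

We then give two obstructions in the plane. Unit-norm data have stable cycles of every period for every $\gamma<2$ (Theorem 3). Even a linear image of a rotationally invariant distribution can fail at any $\gamma$ (Proposition 1).

Finally, we give two conditions that restore convergence for anisotropic features. Log-concavity suffices for $\gamma\le1$ with any covariance (Theorem 4), and a strong signal suffices for all $\gamma\le2$ (Theorem 5). Both apply to Gaussians. For anisotropic Gaussians without a strong signal, the range $1<\gamma\le2$ remains open in general.

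## 2 Related work

On separable data, GD on the logistic loss tolerates any constant step size, and large steps accelerate it (Wu et al., 2023, 2024; Crawshaw and Liu, 2026). Lin and Zhang (2021) studied directional convergence for separable, spherically symmetric distributions. These problems have no finite minimizer and hence no stability threshold.

The closest work is Meng et al. (2025). We take from it the reduction of the population loss to a radial function plus a linear term, the split into signal and orthogonal components, and the four-point pattern used in Section 4. That paper also uses the gradient norm as a Lyapunov function in one dimension, which we do here in all dimensions. Chen and Mazumdar (2026) analyze finite samples from the well-specified model with isotropic Gaussian features. Their large-step theorem requires an initialization within $O(1/\|w^*\|)$ of the true parameter. Our Theorem 2 allows every initialization and arbitrary labels, although its dependence on the signal strength, unlike theirs, is not explicit.

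The mechanism behind Theorem 5 is that oscillation pushes the iterates toward lower curvature. This is the self-stabilization of Damian et al. (2023), which Tarmoun et al. (2026) developed for separable classification near a low-curvature line. In our setting a finite minimizer pulls the iterates back toward the threshold, and the two effects must be compared from arbitrary initializations.

## 3 Global convergence under rotational invariance

We set up the problem in the generality needed for Section 5. Let $d\ge2$ and $X=\Sigma^{1/2}Z$, where $\Sigma\succ0$ and $Z$ is rotationally invariant with $0<\mathbb E\|Z\|<\infty$. Such an $X$ is called *elliptical*. The labels are arbitrary, provided that $w^*$ exists.

Let $\sigma$ be the sigmoid, $U$ the first coordinate of $Z$, and $\phi(r)=\mathbb E\ln(1+e^{rU})$. Then
$$\mathcal L(w)=\phi(\|\Sigma^{1/2}w\|)-\tfrac12w^\top\mathbb E(YX),\qquad \phi'(r)=\tfrac12\mathbb E\big(|U|\tanh(r|U|/2)\big).$$
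On $[0,\infty)$, the function $\phi'$ is bounded, strictly increasing and strictly concave, with $\phi'(0)=0$.

The *signal strength* is $\beta=\|\Sigma^{1/2}w^*\|$, and we assume $\beta>0$. The excluded case is easy: if $\beta=0$ and $\lambda^*$ is finite, then $0<\phi'(r)/r<\phi''(0)$ shows that every step with $\gamma\le2$ strictly decreases $\|w\|$.

Normalize by setting
$$u=\frac{\Sigma^{1/2}w}{\beta},\qquad v=\frac{\Sigma^{1/2}w^*}{\beta},\qquad \psi(r)=\frac{\phi'(\beta r)}{\phi'(\beta)},\qquad A=\frac{\eta\phi'(\beta)}{\beta}\Sigma .$$
Write $u=r\hat u$ with $r=\|u\|$ and $\hat u$ a unit vector. A superscript $+$ denotes a value after one step. GD becomes
$$u^+=T(u)=u-Ag,\qquad g=g(u)=\psi(r)\hat u-v. \tag{1}$$
We also use
$$\delta=u-v,\quad x=v^\top u,\quad \xi=x-1,\quad z=u-xv,\quad \kappa=\psi'(1)\in(0,1),\quad m(r)=\frac r{\psi(r)},$$
with $m(0)$ defined by continuity. The function $m$ increases strictly to infinity. Both $\psi(r)$ and $m(r)$ lie between $1$ and $r$, and $\psi(r)\le1+\kappa(r-1)$. At the minimizer,
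$$H:=\nabla g(v)=I-(1-\kappa)vv^\top,\qquad \eta\nabla^2\mathcal L(w^*)=A^{1/2}HA^{1/2}. \tag{2}$$
In particular, $\Sigma=I$ gives $A=\gamma I$, because $d\ge2$.

The quantities $D=\delta^\top A^{-1}\delta$ and $\Gamma=g^\top Ag$ are constant multiples of $\|w-w^*\|^2$ and $\|\nabla\mathcal L(w)\|^2$. The second part of the next lemma is a form of the invariance principle (LaSalle, 1976).

**Lemma 1.** *We have*
$$D^+-D=g^\top\big(A-(1+m)I\big)g-(m-1)(\psi^2-1), \tag{3}$$
*and every trajectory is bounded. Let $\Omega$ be the set of limit points of a trajectory. If $V:\Omega\to[0,\infty)$ is continuous and $V^+\le V$ on $\Omega$, strictly wherever $V>0$, then $V$ vanishes on $\Omega$.*

*Proof.* With $p=\psi(r)\hat u$ we have $u=mp$, so $2\delta=(m+1)(p-v)+(m-1)(p+v)$. Substituting into $D^+-D=-2g^\top\delta+g^\top Ag$ gives (3). Thus $D$ decreases outside a ball. Steps have bounded length, so trajectories are bounded.

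It follows that $\Omega$ is nonempty and compact, with $T(\Omega)=\Omega$. A point of $\Omega$ with maximal positive $V$ would have a preimage in $\Omega$ with larger $V$, which is impossible. ∎

**Theorem 1.** *Let $d\ge2$, let $X$ be rotationally invariant with $0<\mathbb E\|X\|<\infty$, and suppose that $\mathcal L$ has a minimizer $w^*\ne0$. Then GD with $\eta=\gamma/\lambda^*$ converges to $w^*$ from every initialization if and only if $\gamma\in(0,2]$.*

*Proof.* Put $h(r)=\gamma\psi(r)-r$, so that
$$T(u)=\gamma v-h(r)\hat u. \tag{4}$$

If $\gamma>2$, choose $\rho>1$ with $m(\rho)=\gamma/2$. Then $h(\rho)=\rho>\gamma/2$, so there is a nonzero $z\perp v$ such that $\gamma v/2\pm z$ have norm $\rho$. By (4), these two points form a $2$-cycle. From now on, $\gamma\le2$.

**Case $\gamma\kappa\le1$.** If $x\le0$, then $x^+\ge x+\gamma$. If $x>0$, then $x\psi(r)/r\le\psi(x)\le1+\kappa(x-1)$, so
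$$x^+-1\ge(1-\gamma\kappa)(x-1).$$
Hence $x\ge1$ on $\Omega$. At any $u\ne v$ in $\Omega$ we then have $m>1$, and (3) gives $D^+<D$. Lemma 1 yields $\Omega=\{v\}$.

**Case $\gamma\kappa>1$.** We show that the gradient norm strictly decreases at every $u_0\ne v$, which suffices by Lemma 1.

The function $h$ is strictly concave, with $h(0)=0$, $h(1)=\gamma-1$, $h'(1)>0$ and $h'>-1$. Therefore
$$0\le h(r)\le\gamma-1\le\gamma/2\quad(r\le1),\qquad h(r)<r\quad(r>1). \tag{5}$$
Let $u_1=T(u_0)$ and $u_2=T(u_1)$, and use subscripts for values at these points. If $r_0\le1$, then $r_1\ge\gamma-h_0\ge1$, with equality throughout only for $u_0=v$. Thus $\max\{r_0,r_1\}>1$.

Let $2\omega$ be the angle between $\hat u_0$ and $\hat u_1$. Since $u_2-u_1=h_0\hat u_0-h_1\hat u_1$, the difference $\Delta=\|u_1-u_0\|^2-\|u_2-u_1\|^2$ equals
$$\Delta=\big[(r_1-r_0)^2-(h_1-h_0)^2\big]\cos^2\omega+\big[(r_0+r_1)^2-(h_0+h_1)^2\big]\sin^2\omega . \tag{6}$$
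We must prove that $\Delta>0$.

If $r_0\ne r_1$, the secant slope of $h$ between them exceeds $-1$. It is also at most $h(\rho)/\rho<1$, where $\rho=\max\{r_0,r_1\}$. So the first bracket is positive unless $r_0=r_1$.

Suppose that $\bar r=(r_0+r_1)/2\ge\gamma/2$. Then $h_0+h_1\le2h(\bar r)\le2\bar r$ by (5). The first inequality is strict if $r_0\ne r_1$, and the second is strict otherwise. Also $r_0+r_1+h_0+h_1=\gamma(\psi_0+\psi_1)>0$, so the second bracket is positive. Since $u_1\ne u_0$, we get $\Delta>0$.

It remains to treat $r_0+r_1<\gamma$. From $\gamma v=r_1\hat u_1+h_0\hat u_0$ we get $|h_0|>r_0$, and $h_0\ge-r_0$ then forces $h_0>r_0$. Thus $r_0<1<r_1$ and $h_0\le\gamma/2$. Define
$$P=h_0-r_0,\qquad Q=r_1-h_1,\qquad j=r_1+h_0-\gamma .$$
Then $0\le j<P\le h_0$. Moreover $Q\ge j$, because $h_0+h_1\le2h(\bar r)\le\gamma$.

The law of cosines gives $\cos^2\omega>0$ and
$$\tan^2\omega=\frac{(r_1+h_0)^2-\gamma^2}{\gamma^2-(r_1-h_0)^2}=\frac{j(2\gamma+j)}{(2h_0-j)(2\gamma-2h_0+j)}\le\frac{2j}{2h_0-j}.$$
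Using $\psi_1>1$ and $\gamma\ge2h_0$, we also have
$$\frac{\psi_1-\psi_0}{\psi_1+\psi_0}>\frac{\gamma-r_0-h_0}{\gamma+r_0+h_0}\ge\frac{h_0-r_0}{3h_0+r_0}\ge\frac P{4h_0}.$$
The two brackets in (6) equal $\gamma(P+Q)(\psi_1-\psi_0)$ and $\gamma(Q-P)(\psi_1+\psi_0)$. Hence
$$\frac{\Delta}{\gamma(\psi_0+\psi_1)\cos^2\omega}>\frac{P(P+j)}{4h_0}-\frac{2j(P-j)}{2h_0-j}.$$
The right side is nonnegative, since $j(P-j)\le P^2/4$ and
$$(P+j)(2h_0-j)=2h_0P+j(2h_0-P-j)\ge2h_0P. \qquad ∎$$

The theorem covers isotropic Gaussians, balls, annuli of any width, and distributions with infinite variance.

**Local rate.** For $\gamma<2$, linearizing (1) at $v$ gives
$$\limsup_{t\to\infty}\|w_t-w^*\|^{1/t}\le\max\{|1-\gamma|,|1-\gamma\kappa|\}<1.$$

**The role of the dimension.** The assumption $d\ge2$ cannot be removed. Replacing $(X,Y)$ by $(-X,-Y)$ with probability $1/2$ makes any one-dimensional problem symmetric without changing its loss. Such problems can cycle for every $\gamma\in(1,2]$ (Meng et al., 2024, Theorem 2).

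**Finite samples.** Let $\mathcal L_n$ be the empirical loss on $n$ independent copies of $(X,Y)$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $U$ is sub-Gaussian with unit variance, and fix $\gamma\in(0,2)$. There is a constant $C$, depending only on $\beta$, $\gamma$ and the law of $U$, such that the following holds for $n\ge Cd$ with probability at least $1-Ce^{-n/C}$. The loss $\mathcal L_n$ has a unique minimizer $w_n^*$, and GD on $\mathcal L_n$ with step size $\gamma/\lambda_{\max}(\nabla^2\mathcal L_n(w^*_n))$ converges to it from every initialization.*

For standard Gaussian features, the law of $U$ does not depend on $d$, so the sample size is linear in the dimension. The proof is in Appendix B.

## 4 Counterexamples in two dimensions

Theorem 1 shows that unequal norms are harmless when the directions are uniform. Equal norms, on the other hand, give no protection when the directions are skewed. Meng et al. (2025) proved this for each $\gamma$ in a sufficiently large dimension, and in the plane for $\gamma\approx1.88$. We obtain every $\gamma$ in the plane. This dimension is optimal, since their Theorem 1 gives convergence for unit-norm data when $d=1$.

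**Theorem 3.** *For every $\gamma\in(0,2)$ and every integer $k\ge2$, there is a non-separable dataset of unit vectors in $\mathbb R^2$, with four distinct examples, on which GD with $\eta=\gamma/\lambda^*$ has an asymptotically stable cycle of minimal period $k$.*

*Proof.* We first build a scalar map with an intercept. For large $M$, put $b=8M$ and
$$\tau(s)=s+(k-1)b\,\sigma(-M-s)-b\,\sigma(s-M).$$
Its unique fixed point $s^*$ tends to $\frac12\ln(k-1)$ as $M\to\infty$. Hence $0<1-\tau'(s^*)=O(Me^{-M})$, which is less than $\gamma$ for large $M$.

For $|s|\ge2M-1$, we have $0<\tau'(s)<1$ and
$$\tau(s)=\begin{cases}s+(k-1)b-E(s),&s<0,\\ s-b+E(s),&s>0,\end{cases}\qquad 0<E(s)=\Theta(Me^{M-|s|}).$$
Starting from $s_0\in[-6M,-2M]$, the iterates are $s_j=s_0+(k-j)b+o(1)>0$ for $1\le j<k$, and
$$\tau^k(s_0)-s_0=-E(s_0)+\sum_{j=1}^{k-1}E(s_j).$$
At $s_0=-6M$, the term $E(s_{k-1})$ dominates and this expression is positive. At $s_0=-2M$, the term $E(s_0)$ dominates and it is negative. So $\tau$ has a cycle with multiplier in $(0,1)$. Its minimal period is $k$, because exactly one of its points is negative. Fix such an $M$.

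Next we use a very large first coordinate to supply the intercept. Give label $1$ to the examples
$$\big(\varepsilon,\sqrt{1-\varepsilon^2}\big),\quad\big(\varepsilon,-\sqrt{1-\varepsilon^2}\big),\quad(1,0),\quad(-1,0),$$
with respective weights $(k-1)b$, $b$, $\gamma e^{M/\varepsilon}$ and $\gamma$. They positively span the plane, so the weighted loss has a unique minimizer.

In the coordinates $w=(M/\varepsilon+q,s)$, the GD map with step size $1$ converges in $C^1$ on compact sets, as $\varepsilon\to0$, to
$$(q,s)\mapsto\big(q-\gamma(1-e^{-q}),\ \tau(s)\big).$$
By the implicit function theorem, the minimizer converges to $(0,s^*)$ and its Hessian converges to $\operatorname{diag}(\gamma,1-\tau'(s^*))$. Thus $\gamma/\lambda^*\to1$, and GD with the prescribed step size has the same limit.

The limit has a $k$-cycle on $\{q=0\}$ whose two multipliers are $(1-\gamma)^k$ and a number in $(0,1)$. This cycle persists, and stays stable, under small $C^1$ perturbations. It therefore exists for small $\varepsilon$, and still exists after the weights are perturbed to rational numbers. Clearing denominators gives a dataset, since rescaling the loss does not change GD with $\eta=\gamma/\lambda^*$. ∎

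The theorem also settles a question of Meng et al. (2024), who left open whether all periods occur for $\gamma\le1$.

### 4.1 An elliptical counterexample

One might hope that Theorem 1 holds for all elliptical distributions, at least for small $\gamma$. It does not.

**Proposition 1.** *For every $\gamma\in(0,2]$, there is an elliptical distribution supported on two concentric ellipses in $\mathbb R^2$, with $\mathbb P(Y=1\mid X)=\sigma(X^\top w^*)$, for which GD with $\eta=\gamma/\lambda^*$ fails to converge from a nonempty open set of initializations.*

In the construction, given in Appendix C, the iterates pass close to the origin, are thrown far away, and return at a geometric rate. The return is too quick for a slowly moving second coordinate to make net progress.

## 5 Beyond isotropy

The function $m$ in that counterexample is close to a strictly concave function. For Gaussians, $m$ is convex.

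**Lemma 2.** *If $Z$ has a log-concave density or is uniform on a sphere, then $m$ is convex.*

We prove this in Appendix D. Convexity of $m$ removes all restrictions on the covariance and the signal strength.

**Theorem 4.** *Let $X=\Sigma^{1/2}Z$ be elliptical, with arbitrary $\Sigma\succ0$, and suppose that $m$ is convex. Then GD converges to $w^*$ from every initialization for all $\gamma\in(0,1]$. The same holds for $\gamma\in(1,2]$ if $w^*$ is orthogonal to every eigenvector of $\nabla^2\mathcal L(w^*)$ with eigenvalue greater than $1/\eta$.*

*Proof.* We show that the iterates approach an orthant in the eigenbasis of the Hessian, and then apply a maximum principle in that orthant.

**Step 1: coordinates.** The matrix $AH$ is self-adjoint for the inner product $\langle p,q\rangle=p^\top Hq/\kappa$. Choose an orthonormal eigenbasis $e_i$, with eigenvalues $a_i\in(0,2]$ and signs such that $c_i=\langle v,e_i\rangle\ge0$. By (2), the vector $A^{-1/2}e_i$ is a Hessian eigenvector, and its inner product with $w^*$ is a positive multiple of $c_i$. The hypotheses thus give $a_i\le1$ whenever $c_i>0$.

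With $\delta_i=\langle\delta,e_i\rangle$, we have
$$\sum_ic_i^2=1,\qquad\sum_ic_i\delta_i=\xi,\qquad\sum_i(\delta_i-\xi c_i)^2=\sum_i\delta_i^2-\xi^2=\frac{\|z\|^2}\kappa. \tag{7}$$
Convexity gives $m(r)\ge1+(1-\kappa)(r-1)>0$. Define $\Lambda$ by
$$\kappa\Lambda=m-1-(1-\kappa)\xi,\qquad\text{so that}\qquad\kappa\Lambda\ge(1-\kappa)(r-x)\ge0. \tag{8}$$
Since $mg=\delta-(m-1)v=H(\delta-\Lambda v)$, the update is
$$\delta_i^+=\Big(1-\frac{a_i}m\Big)\delta_i+\frac{a_i}m\Lambda c_i. \tag{9}$$

**Step 2: the negative parts vanish.** Write $[t]_\pm=\max\{\pm t,0\}$, and put
$$F=\sum_i\frac{c_i}{a_i}[\delta_i]_-,\qquad N=\sum_ic_i[\delta_i]_-.$$
If $m\ge1$, then (9) gives $F^+-F\le-N/m$.

Suppose that $m<1$. Then (7) and (8) give $N\ge-\xi\ge(1-m)/(1-\kappa)$. Indices with $\delta_i\le0$ satisfy $\delta_i^+\ge(1-a_i)\delta_i$, so together they contribute at most $-N$ to $F^+-F$. If $z=0$, there are no other indices.

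If $z\ne0$, then $\kappa\Lambda\ge(1-\kappa)\|z\|^2/(2r)>0$. An index with $\delta_i>0$ contributes at most
$$\frac{c_i}m\big[(1-m)\delta_i-\Lambda c_i\big]_+\le\frac{(1-m)^2(\delta_i-\xi c_i)^2}{4m\Lambda}.$$
Here we used $a_i\le1$ for $c_i>0$, then $\xi<0$ and the inequality $c(t-\Lambda c)\le t^2/(4\Lambda)$. By (7) and $r\le m$, these contributions sum to at most
$$\frac{(1-m)^2\|z\|^2}{4m\kappa\Lambda}\le\frac{(1-m)^2}{2(1-\kappa)}\le\frac N2.$$

In all cases, $F^+-F\le-N/\max\{2,m\}$. Since the trajectory is bounded and $F\ge0$, we get $N\to0$. So on $\Omega$ we have $\delta_i\ge0$ whenever $c_i>0$. In particular $x\ge1$ there, and $m>1$ unless $u=v$.

**Step 3: a maximum principle.** If $c_i=0$, then (9) and Lemma 1 applied to $|\delta_i|$ show that $\delta_i=0$ on $\Omega$.

Let $V=\max_{c_i>0}\delta_i/c_i$, and take $u\ne v$ in $\Omega$. Then $0<\xi\le V$ and $\sum_i\delta_i^2\le V\xi$. By (7),
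$$r-x\le\frac{\|z\|^2}{2x}\le\frac{\kappa\xi(V-\xi)}{2(1+\xi)}\le\kappa(V-\xi).$$
Since $r>1$, we have $m<r$. Therefore $\kappa\Lambda<\kappa\xi+(r-x)\le\kappa V$.

By (9), each $\delta_i^+/c_i$ is a convex combination of $\delta_i/c_i$ and $\Lambda$, with positive weight on $\Lambda$. Hence $V^+<V$, and Lemma 1 gives $\Omega=\{v\}$. ∎

For $X\sim\mathcal N(0,\Sigma)$, we have $L=\|\Sigma\|/4$ and $\lambda^*\le\|\Sigma\|/(\sqrt{2\pi}\beta)$. The step size $1/\lambda^*$ allowed by Theorem 4 is thus at least a constant times $\beta$ as large as the classical bound $2/L$.

### 5.1 The full range under a strong signal

When the signal is strong, we reach the threshold without assuming that $m$ is convex.

**Theorem 5.** *There is an absolute constant $p$ with the following property. Let $X=\Sigma^{1/2}Z$ be elliptical, and let $\chi$ be the condition number of $\Sigma$. If*
$$\kappa=\frac{\beta\phi''(\beta)}{\phi'(\beta)}\le(2\chi)^{-p},$$
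*then GD converges to $w^*$ from every initialization for all $\gamma\in(0,2]$.*

Every elliptical distribution satisfies the condition for large $\beta$, because concavity gives $\beta\phi''(\beta)\le2(\phi'(\beta)-\phi'(\beta/2))\to0$.

For Gaussians, integration by parts gives $\phi'(\beta)=\beta\,\mathbb E\sigma'(\beta U)$. If $S$ has the logistic density $\sigma'$, then
$$\kappa=\frac{\mathbb E\big(S^2e^{-S^2/(2\beta^2)}\big)}{\beta^2\,\mathbb E\,e^{-S^2/(2\beta^2)}}\le\frac{\mathbb ES^2}{\beta^2}=\frac{\pi^2}{3\beta^2}.$$
So $\beta\ge2(2\chi)^{p/2}$ suffices in every dimension.

*Proof sketch.* For small $\kappa$, the matrix $AH$ has one eigenvalue $\mu$ of order $\kappa$, and the others are at least $1/\chi$. Let $\ell$ be the coordinate of $\delta$ in this slow direction. Oscillation in the other directions pushes $\ell$ upward, while the pull back toward zero is weak:
$$\ell^+\ge\ell-2\mu[\ell]_++c\Gamma.$$
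Positive $\ell$ lowers the curvature. We show that $\Gamma$ strictly decreases whenever $\ell\ge K\Gamma$, for a constant $K$ depending only on $\chi$. When $\mu K$ is small, this region is invariant, and a trajectory that never enters it has $\sum_t\Gamma_t<\infty$. Appendix A gives the full proof.

## 6 Conclusion

For rotationally invariant features in dimension at least two, the local and global step-size thresholds coincide, whatever the distribution of the norms. Equal norms alone guarantee no fraction of the threshold, even in the plane, and neither does elliptical symmetry. Anisotropic Gaussians always allow half of the threshold, and they allow all of it when the signal is strong relative to the condition number.

Two questions remain. The first is whether all Gaussians allow $\gamma\le2$ at every signal strength. The second is how the sample size in Theorem 2 depends on $\beta$, and whether it stays bounded as $\gamma\to2$.

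## References

- K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 88:69–84, 1988.
- J. Chen and A. Mazumdar. Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683, 2026.
- M. Crawshaw and M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. *COLT*, 2026.
- A. Damian, E. Nichani and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.
- J. P. LaSalle. *The Stability of Dynamical Systems*. SIAM, 1976.
- D. Lin and Z. Zhang. Directional convergence analysis under spherically symmetric distribution. arXiv:2105.03879, 2021.
- S. Y. Meng, A. Orvieto, D. Y. Cao and C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.
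- S. Y. Meng, B. Goujaud, A. Orvieto and C. De Sa. Gradient descent on logistic regression: do large step-sizes work with data on the sphere? arXiv:2507.11228, 2025. Theorem numbers refer to the revised version.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.
- S. Tarmoun, L. E. MacDonald, K. Emmanouilidis, Z. Xu and R. Vidal. Classification with large-step gradient descent: unifying self-stabilization and convergence rates. arXiv:2611.17459, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Wu, V. Braverman and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.
- J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

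## Appendix A. Proof under a strong signal

We prove Theorem 5. The constants $C$ and $1/c$, and those implicit in $O(\cdot)$, are bounded by polynomials in $\chi$ and depend on nothing else. We take $\kappa$ small compared with finitely many such constants, which yields the exponent $p$. A subscript $\perp$ denotes the component orthogonal to $v$.

**Step 1: a bounded region.** If $\|A\|\le1$, then (3) and Lemma 1 give convergence. So assume that $\|A\|>1$. We have $A\preceq2H^{-1}$, and $H$ has the eigenvalue $1$, so $\lambda_{\min}(A)\le2$. Hence
$$\chi^{-1}I\preceq A\preceq2\chi I.$$
For $r\ge4\chi$, we have $m\ge4\chi/(1+4\chi\kappa)\ge2\chi$, and (3) shows that $D$ decreases by at least a fixed amount. Every trajectory therefore visits $\{r\le4\chi\}$. Steps from this ball have length at most $C$, so $D\le C$ at all later times.

We work in $\{D\le C\}$. There $r,m\le C$ and $\|z\|=m\|g_\perp\|\le C\|g\|$.

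The bound $|t^j\tanh^{(j)}t|\le C\tanh t$ for $t>0$ and $j\le3$ gives $r^j|\psi^{(j)}(r)|\le C\psi(r)$. So the first three derivatives of $g$ have operator norm at most $C$ on $\{1/2\le r\le C\}$.

**Step 2: the slow coordinate.** By the min–max principle, the smallest eigenvalue $\mu$ of $B=AH$ lies in $[\kappa/\chi,2\chi\kappa]$, and all other eigenvalues are at least $1/\chi$. Let $e$ be a unit eigenvector for $\mu$ with $e^\top v\ge0$. From $He=\mu A^{-1}e$, we get $\|e_\perp\|\le C\kappa$. Hence $e^\top v\ge1/2$ and $e^\top A^{-1}v\ge c$.

Define $\ell=e^\top A^{-1}\delta$. Since $\delta=\xi v+z$,
$$\delta=\frac{\ell}{e^\top A^{-1}v}\,v+O(\|g\|). \tag{10}$$
We have $\ell^+-\ell=-e^\top g$ and $\mu\ell=e^\top H\delta$, so
$$\ell^+-(1-\mu)\ell=(e^\top v)J+(m-1)e_\perp^\top g,\qquad J=\kappa\xi-v^\top g .$$
Let $E=1+\kappa(r-1)-\psi\in[0,2]$. As $\kappa r=\kappa m\psi\le\psi/2$,
$$J=E+(\psi-\kappa r)(1-v^\top\hat u)\ge E+\tfrac12\psi(1-v^\top\hat u)\ge0.$$
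Using $(\psi-1)^2\le2E^2+2\kappa^2\|\delta\|^2$, we find
$$\|g\|^2=(\psi-1)^2+2\psi(1-v^\top\hat u)\le4J+2\kappa^2\|\delta\|^2.$$
Since $|m-1|\le\|\delta\|$, it follows that
$$\ell^+-(1-\mu)\ell\ge\tfrac18\|g\|^2-\kappa^2\|\delta\|^2-C\kappa\|\delta\|\|g\|\ge\tfrac19\|g\|^2-C\kappa^2\|\delta\|^2.$$
By (10) and $|\ell|\le C$, we have $\|\delta\|^2\le C(|\ell|+\|g\|^2)$. For small $\kappa$, the right side above is therefore at least $\|g\|^2/10-\mu|\ell|$. With $c_1=1/(20\chi)$, we conclude that
$$\ell^+\ge\ell-2\mu[\ell]_++c_1\Gamma. \tag{11}$$

**Step 3: decrease of the gradient norm.** We claim that there is a $K$, polynomially bounded in $\chi$, such that
$$\ell\ge K\Gamma>0\quad\Longrightarrow\quad\Gamma^+<\Gamma. \tag{12}$$
Suppose that $\ell\ge K\Gamma>0$ but $\Gamma^+\ge\Gamma$. The constants below do not depend on $K$. Since $\ell\le C$, a large $K$ makes $\|g\|$ small. By (10), the segment from $u$ to $u^+$ then lies close to the ray $\{tv:t\ge1\}$, where the derivative bounds of Step 1 apply.

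Let $S\succ0$ be the average of $\nabla g$ over this segment. Put
$$M=A^{1/2}SA^{1/2},\qquad Q=2M-M^2,\qquad q=A^{1/2}g.$$
Then $q^+=(I-M)q$, so $q^\top Qq=\Gamma-\Gamma^+\le0$. In particular, $\varepsilon:=\lambda_{\max}(M)-2\ge0$.

For $t\in[0,C]$, let $s=1/m(1+t)$. Concavity of $\psi$ gives $1-s\ge(1-\kappa)t/(1+t)$ and
$$\nabla g((1+t)v)\preceq sH+(1-s)\kappa vv^\top .$$
Since $\kappa\|A\|\le1$, this implies $A^{1/2}\nabla g((1+t)v)A^{1/2}\preceq(2-ct)I$.

Let $\bar\delta=\delta-Ag/2$. The midpoint rule gives $S=\nabla g(v+\bar\delta)+O(\Gamma)$. Therefore, whenever $\|\bar\delta-tv\|\le1/2$,
$$\varepsilon+ct\le C\big(\|\bar\delta-tv\|+\Gamma\big). \tag{13}$$

We apply (13) twice. First take $t=\ell/(e^\top A^{-1}v)$. By (10), we obtain $\varepsilon+c\ell\le C\|g\|$. Thus $\varepsilon\le1/3$ and $\|\delta\|\le C\|g\|$. Taylor expansion at $v$ now gives
$$g=H\delta+O(\Gamma),\qquad M=A^{1/2}HA^{1/2}+O(\|g\|),$$
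and consequently
$$\bar\delta=(I-B/2)\delta+O(\Gamma),\qquad A^{1/2}Qq=B^2(2I-B)\delta+O(\Gamma).$$

Write $\delta=t_0e+\zeta$, with $t_0=\ell/(e^\top A^{-1}e)$. The matrix $B$ is self-adjoint for the inner product defined by $A^{-1}$, and $\zeta$ lies in the span of its eigenvectors with eigenvalue at least $1/\chi$. Hence
$$\|(2I-B)\zeta\|\le C\|B^2(2I-B)\delta\|\le C(\|Qq\|+\Gamma).$$
Apply (13) again, with $t=(1-\mu/2)t_0$. Since $\|e-v\|\le C\kappa$, we get $\varepsilon+c\ell\le C(\kappa\ell+\|Qq\|+\Gamma)$. Absorbing the term $\kappa\ell$ yields
$$\varepsilon+c\ell\le C(\|Qq\|+\Gamma). \tag{14}$$

The eigenvalues of $Q$ lie in $[-3\varepsilon,1]$, so $Q^2\preceq(1-3\varepsilon)Q+3\varepsilon I$. Together with $q^\top Qq\le0$, this gives $\|Qq\|^2\le3\varepsilon\Gamma$. By the arithmetic–geometric mean inequality, the right side of (14) is at most $\varepsilon+C\Gamma$. Thus $\ell\le C\Gamma$, a contradiction for large $K$. This proves (12).

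**Step 4: conclusion.** Take $\kappa$ so small that $2\mu\le1$ and $2\mu K\le c_1/2$.

If $\ell\ge K\Gamma$ at some iterate, then (11) and (12) give
$$\ell^+\ge(1-2\mu)K\Gamma+c_1\Gamma\ge K\Gamma\ge K\Gamma^+.$$
So the inequality persists and holds on $\Omega$. Lemma 1 applied to $\Gamma$ gives $\Omega=\{v\}$.

Otherwise, (11) gives $\ell^+\ge\ell+c_1\Gamma/2$ at every step. As $\ell$ is bounded, $\Gamma\to0$, and again $\Omega=\{v\}$. ∎

## Appendix B. Proof for finite samples

We prove Theorem 2. Here $T$ and $T_n$ denote the population and empirical GD maps in the variable $w$, with step sizes $\eta$ and $\eta_n$. Constants depend only on $\beta$, $\gamma$ and the law of $U$. Set
$$c_0=\tfrac12\big(\phi'(2\beta)-\phi'(\beta)\big),\qquad R_0=\max\{2\beta,3\eta/c_0\},\qquad R=R_0+3\eta.$$

**Step 1: uniform approximation.** Let $\hat\Sigma$ be the empirical second-moment matrix. For each fixed $\varepsilon>0$ and $n\ge C_\varepsilon d$, we claim that with probability at least $1-C_\varepsilon e^{-n/C_\varepsilon}$,
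$$\|\hat\Sigma\|\le2,\qquad\sup_{\|w\|\le R}\big(\|\nabla\mathcal L_n-\nabla\mathcal L\|+\|\nabla^2\mathcal L_n-\nabla^2\mathcal L\|\big)\le\varepsilon. \tag{15}$$
With a probability of this form, $\|\hat\Sigma-I\|$ is below any prescribed constant, by the covariance bound for isotropic sub-Gaussian vectors (Vershynin, 2018, Theorem 4.6.1).

We must control, over unit vectors $a$ and $\|w\|\le R$, the empirical means of
$$Y\sigma(-Yw^\top X)\,a^\top X\qquad\text{and}\qquad\sigma'(w^\top X)(a^\top X)^2.$$
Replace $a^\top X$ by its projection $\pi(a^\top X)$ onto $[-b,b]$. The resulting functions are bounded. When $\|\hat\Sigma\|\le2$, their empirical and population means are Lipschitz in $(w,a)$, with a constant independent of $d$. Hoeffding's inequality on a net of $e^{O(d)}$ points therefore makes their deviations uniformly as small as desired.

The projection changes the first mean by at most $2/b$. It changes the second by at most the mean of $(a^\top X)^2-\pi(a^\top X)^2$. By the covariance bound and the case $w=0$ just treated, this is uniformly close to $\mathbb E(U^2-\pi(U)^2)$. Choosing $b$ large proves (15).

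**Step 2: the population dynamics.** The eigenvalues of $\nabla^2\mathcal L(w)$ are $\phi''(\|w\|)$ and $\phi'(\|w\|)/\|w\|$. So there are $\rho\in(0,\beta)$ and $q<1$ such that $\|I-\eta\nabla^2\mathcal L\|\le q$ on the ball $\mathcal B$ of radius $\rho$ around $w^*$.

Each population trajectory stays in a plane through $0$ and $w^*$, and the map on this plane does not depend on $d$. Theorem 1 and compactness of a planar disc give an $N$, independent of $d$, such that $\|T^N(w)-w^*\|<\rho/2$ whenever $\|w\|\le R$.

**Step 3: transfer.** Assume (15) with $\varepsilon$ small. Strong convexity on $\mathcal B$ gives a unique minimizer $w_n^*=w^*+O(\varepsilon)$, and hence $\eta_n=\eta+O(\varepsilon)\le2\eta$. Thus $T_n$ and its derivative are within $O(\varepsilon)$ of those of $T$ on $\{\|w\|\le R\}$. In particular, $T_n$ is a contraction of $\mathcal B$ into itself.

On $\{\|w\|=2\beta\}$, the radial derivative of $\mathcal L_n$ is at least $c_0$. By convexity along rays, the same holds for $\|w\|\ge2\beta$. Also $\|\nabla\mathcal L_n\|\le\sqrt2$ everywhere. Hence, for $\|w\|\ge R_0$,
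$$\|T_n(w)\|^2\le\|w\|^2-2\eta_n(c_0\|w\|-\eta_n)\le\|w\|^2-2\eta_n\eta.$$
Steps have length less than $3\eta$, so every trajectory enters $\{\|w\|\le R\}$ and stays there. Since $T$ is Lipschitz, $T_n^N=T^N+O(\varepsilon)$ on that ball. Every trajectory therefore enters $\mathcal B$ and converges to $w_n^*$. ∎

## Appendix C. Proof of the elliptical counterexample

We prove Proposition 1 by constructing a trapping region for the profile $\psi(r)=1-\kappa+\kappa r$, $r>0$, and then approximating this profile.

**Step 1: a reference orbit.** For small $\varepsilon$, take
$$v=(\sqrt{1-\varepsilon^2},\varepsilon),\qquad\kappa=\varepsilon^2/4,\qquad A=\operatorname{diag}(a_1,a_2),\qquad a_1=\frac\gamma{\kappa+(1-\kappa)\varepsilon^2}.$$
As $a_2\to0$, the top eigenvalue of $AH$ tends to $\gamma$. Write $u=(s,\varepsilon y)$. For $s\ne0$, the update (1) reads
$$s^+=(1-\theta)s-\alpha+K\mathbf 1_{s<0}+E,\qquad y^+=y-a_2\Big[\Big(\kappa+\frac{1-\kappa}r\Big)y-1\Big], \tag{16}$$
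where
$$\theta=a_1\kappa,\qquad\alpha=a_1\big(1-\kappa-\sqrt{1-\varepsilon^2}\big),\qquad K=2a_1(1-\kappa).$$
The remainder $E=a_1(1-\kappa)(\operatorname{sgn}s-s/r)$ satisfies $|E|\le y^2/s^2$, because $a_1\varepsilon^2\le2$. As $\varepsilon\to0$, we have $\theta,\alpha\to\gamma/5$ and $K\sim8\gamma/(5\varepsilon^2)$. Restrict $\varepsilon$ to an interval $(0,\varepsilon_0]$ on which $\theta,\alpha\in[\gamma/6,\gamma/4]$.

For every large integer $k$, the intermediate value theorem gives an $\varepsilon$ such that
$$\bar s_0:=-\frac\alpha\theta+\frac{K(1-\theta)^{k-1}}{1-(1-\theta)^k}=-k^{-3}.$$
This $\varepsilon$ is exponentially small in $k$. If $E$ is omitted from (16), then $\bar s_0$ lies on a $k$-cycle whose other points are
$$\bar s_j=-\frac\alpha\theta+\Big(\frac\alpha\theta-k^{-3}\Big)(1-\theta)^{j-k}\ge(\alpha-k^{-3})(1-\theta)^{j-k},\qquad1\le j<k.$$

**Step 2: a trapping rectangle.** Start from
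$$(s_0,y)\in\mathcal R=[-1.1k^{-3},-0.9k^{-3}]\times[\tfrac12k^{-2},2k^{-2}],$$
and first let $a_2=0$. The remainder $E$ is $O(k^2)$ at the first step. It is $O(k^{-4})$ at any step where $s$ is bounded below by a positive constant. By induction,
$$|s_j-\bar s_j|=O\big(k^2(1-\theta)^{j-1}+k^{-4}\big),\qquad1\le j\le k.$$
The induction closes because this error is $o(\bar s_j)$ for $j<k$. In particular, $s_k=-k^{-3}+O(k^{-4})$ lies strictly inside the first interval of $\mathcal R$.

The sum of the bracket in (16) over these $k$ steps is $(1+o(1))y/|s_0|-k+o(1)$. For large $k$, it is positive on the top edge of $\mathcal R$ and negative on the bottom edge. Fix such a $k$.

These strict conditions survive small changes of $a_1$ and $a_2$, and small changes of $\psi$ on compact subsets of $(0,\infty)$. For small $a_2>0$, the coordinate $y$ thus moves inward near both edges and moves by $O(a_2)$ elsewhere. Hence $T^k(\mathcal R)\subset\mathcal R$. Trajectories from $\mathcal R$ have $s<0$ infinitely often, so they do not converge to $v$, the only fixed point.

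**Step 3: realization.** Let $\phi_\circ$ be the function $\phi$ of the uniform distribution on the unit circle. Take $\beta=1$, and let $Z$ be a mixture of the uniform distributions on the circles of radii $R$ and $1/R$. The mixture weights can be chosen so that
$$\psi(r)=(1-\kappa)\frac{\phi_\circ'(Rr)}{\phi_\circ'(R)}+\kappa\frac{\phi_\circ'(r/R)}{\phi_\circ'(1/R)}.$$
As $R\to\infty$, this converges locally uniformly on $(0,\infty)$ to $1-\kappa+\kappa r$. By concavity, the derivatives converge too.

Choose $R$ large and $a_2$ small. Rescale $A$ by a factor close to $1$ so that the top eigenvalue in (2) is exactly $\gamma$. Finally, take $\Sigma=A$ and logistic labels with parameter $w^*=\Sigma^{-1/2}v$. This parameter minimizes the population loss, and Step 2 applies. ∎

## Appendix D. Convexity of $m$

We prove Lemma 2 using two published results.

1. Marginals of log-concave functions are log-concave (Prékopa, 1973).
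2. If $f:\mathbb R^2\to[0,\infty)$ is even and log-concave with $0<\int f<\infty$, then $y\mapsto\big(\int_0^\infty f(ty)\,dt\big)^{-1}$ is a norm (Ball, 1988).

Let $W(t)=\mathbb E(U\mathbf 1_{U>t})$. It is even because $U$ has a symmetric density. Fubini's theorem gives
$$\frac{\phi'(r)}r=\int_{\mathbb R}\sigma'(rt)W(t)\,dt.$$

If $Z$ is log-concave, then so is the density $f_U$ of $U$. The function $tf_U(t)\mathbf 1_{t>0}$ is then log-concave, and by the first result so is its tail integral on $[0,\infty)$. This tail integral is $W$. Being even and non-increasing in $|t|$, the function $W$ is log-concave on all of $\mathbb R$.

If $Z$ is uniform on a sphere, we may rescale to radius $1$. Then $f_U(t)\propto(1-t^2)^{(d-3)/2}$ on $(-1,1)$, so $W(t)\propto[1-t^2]_+^{(d-1)/2}$ is again log-concave.

In both cases, $f(a,b)=\sigma'(a)W(b)$ is even, integrable and log-concave. By the second result, $r/\phi'(r)$ is a norm evaluated at $(r,1)$, so it is convex in $r$. Since $m(r)$ is a positive multiple of $\beta r/\phi'(\beta r)$, it is convex as well. ∎
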